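# Global Convergence of Alternating Negative Momentum in Gaussian and Spectral-Feature GANs

Claude

*Autonomous unpublished manuscript*

## Abstract

Negative heavy ball momentum with alternating updates helps GAN training in experiments, but its global guarantees assume a convex-concave payoff. We prove global convergence in two nonconvex, unregularized GAN models. Both use a discriminator that is linear in its parameters, exact gradients, and a small constant step size.

First, a linear generator and a quadratic discriminator learn any nondegenerate centered Gaussian, from any full-rank initialization, for every momentum $\beta\in(-1,-1/5]$. The rate is linear, with polynomial constants. Second, we study a generator that moves samples freely on a torus, starting from a distribution of finite entropy. The target is any smooth positive density, and the discriminator's features are eigenfunctions of its Langevin operator. For $\beta$ close to $-1$, finitely many features are matched exactly in the limit. With a smooth kernel built from infinitely many, the time-averaged discrepancy reaches $\varepsilon$ in $\mathrm{poly}(1/\varepsilon)$ steps. The proofs rest on a conservation law for the gradient flow, which couples the generator's relative entropy to a norm of the discriminator.

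## 1. Introduction

Heavy ball (HB) momentum (Polyak, 1964) is a standard component of adversarial training, where it behaves very differently than in minimization. Gidel et al. (2019) found that GANs can train better when the momentum is negative and the players alternate, and they proved convergence in bilinear games. Feng et al. (2025) derived continuous-time models of HB in min-max games and analyzed their local convergence. From these models and from experiments, they also argued that smaller momentum and alternation lead to smaller gradients and better GANs. Shugart et al. (2026) then proved global convergence for smooth convex-concave payoffs.

These theorems do not describe a nonconvex GAN far from equilibrium, and nonconvexity appears as soon as a linear generator has to learn a covariance. Moreover, after rescaling time, momentum changes the gradient flow only by terms proportional to the step size. It is not clear why such small terms should control a global outcome. This leads to the following question:

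*Can the momentum and the update rule alone make an unregularized GAN converge from a distant initialization?*

We answer it affirmatively for two GAN models. In both, the gradient flow conserves an energy exactly, so the small terms decide the outcome. We compute their effect on the energy for the discrete algorithm.

### 1.1 Summary of Contributions

All results assume exact gradients, a sufficiently small constant step size, and a discriminator that is linear in its parameters.

- **Gaussian GANs.** Alternating HB learns every nondegenerate centered Gaussian from every full-rank initialization, at a linear rate, whenever $-1<\beta\le-1/5$ (Theorem 4.1). This range does not depend on the dimension, the target or the initialization. With simultaneous updates or positive momentum, the energy stays away from zero for as long as it stays below a prescribed level (Theorem 4.2).
- **Particle GANs.** For any smooth positive target on a torus and any initialization of finite entropy, we prove global guarantees when the features are Langevin eigenfunctions and $\beta$ is close to $-1$ (Theorems 4.3 and 4.4). When both distributions are trained, as in adversarial alignment, any smooth translation-invariant kernel is allowed (Corollary 4.5).
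- **Implicit Gradient Regularization.** For Gaussian GANs we bound the cumulative squared gradient norm. The bound is asymptotically exact for isotropic targets. There, at a fixed effective step size, it confirms for negative momenta the ordering predicted by Feng et al. (Theorem 5.1).

To our knowledge, these are the first global convergence results for heavy ball in such GANs.

### 1.2 Related Works

**Momentum in Game Dynamics.** Besides the works above, Rosca et al. (2021) derived modified equations without momentum, and Feng et al. (2026) extended the continuous-time approach to Adam. The global theorem of Shugart et al. (2026) uses $\beta=-1/2$ and relies on convexity-concavity.

**Convergence of GANs.** Nagarajan and Kolter (2017) and Mescheder et al. (2018) studied local stability and exhibited non-convergence without regularization. Becker et al. (2022) found bad local behavior with kernel discriminators. Daskalakis et al. (2018) used covariance learning as a numerical test. The global results for Gaussian targets that we know change the problem or the method. Feizi et al. (2020) redesign the objective. Gemp and Mahadevan (2018) use Jacobian-corrected updates. Lei et al. (2020) penalize the discriminator and solve for its best response.

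**Hidden Games.** Our payoffs are hidden bilinear games in the sense of Flokas et al. (2019), who asked whether methods such as negative momentum help in that setting. Their Lyapunov functions (2019; 2021) require each output to have its own block of parameters. Mirror-descent descriptions require related commutation conditions (Li et al., 2022; Barakat et al., 2026). These conditions fail for the map $G\mapsto GG^\top$, because the gradient fields $G\mapsto AG$ and $G\mapsto A'G$ commute only when $A$ and $A'$ do. Other approaches use preconditioning (Sakos et al., 2023), or wide networks with strongly convex-concave latent losses (Patel and Vlatakis-Gkaragkounis, 2025).

**Entropy Methods.** The Wasserstein gradient flow of relative entropy is a linear equation (Jordan et al., 1998). Chewi et al. (2020) combined this fact with kernels built from Langevin eigenfunctions to design a sampler. Our conservation law is a two-player counterpart of their computation. A similar energy appears in models of chemotaxis (Li et al., 2012). Adding small cross terms to a Lyapunov function is a standard device from hypocoercivity (Villani, 2009).

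### 1.3 Organization

Section 2 introduces the models, and Section 3 derives the conservation law and its discrete counterpart. Section 4 states the convergence results, and Section 5 treats implicit gradient regularization. The remaining proofs are in the appendices.

## 2. Preliminaries

**Heavy Ball Momentum.** For $\min_x\max_y f(x,y)$, we consider

$$
\begin{aligned}
x_{n+1}&=x_n-h\nabla_xf(x_n,y_n)+\beta(x_n-x_{n-1}),\\
y_{n+1}&=y_n+h\nabla_yf(x_{n+a},y_n)+\beta(y_n-y_{n-1}),
\end{aligned}
$$

with $\beta\in(-1,1)$ and $(x_{-1},y_{-1})=(x_0,y_0)$. The choice $a=0$ is **Sim-HB**, and $a=1$ is **Alt-HB**. We write

$$
\eta=\frac h{1-\beta},\qquad \theta=\frac{1+\beta}{1-\beta},
$$

and call $\eta$ the effective step size.

**GANs.** The target is $\nu\propto e^{-V}$, and the generator produces a sample $X$ with law $\mu$. The discriminator is $D_y=\langle y,\phi\rangle$, where the feature map $\phi$ is centered so that $\mathbb E_\nu\phi=0$. The payoff is

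$$
f=\mathbb E_\mu D_y-\mathbb E_\nu D_y=\langle y,u\rangle,\qquad u=\mathbb E_\mu\phi .
$$

This is the Wasserstein GAN objective without clipping or a penalty.

*Gaussian model.* Here $\nu=\mathcal N(0,\Sigma)$ on $\mathbb R^d$, with $\Sigma\succ0$ and $W=\Sigma^{-1}$. The generator is $X=G\zeta$, where $\zeta\sim\mathcal N(0,I_m)$ and $G_0\in\mathbb R^{d\times m}$ has rank $d$. The parameter $y$ is a symmetric matrix, and $\phi(\xi)=\frac12(\xi\xi^\top-\Sigma)$. Thus

$$
f(G,y)=\tfrac12\operatorname{tr}\big(y(P-\Sigma)\big),\qquad P=GG^\top,\qquad u=\tfrac12(P-\Sigma).
$$

*Particle model.* Here $V$ is any smooth function on the flat torus $\mathbb T^d$, and $X_0\sim\mu_0$ with $\mathrm{KL}(\mu_0\|\nu)<\infty$. The generator's variable is the map $X_0\mapsto X$, and its gradient is taken in $L^2(\mu_0)$. Differences of positions are computed in the covering space $\mathbb R^d$.

In both models, with $D_n=D_{y_n}$, each sample obeys

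$$
X_{n+1}=X_n-h\nabla D_n(X_n)+\beta(X_n-X_{n-1}).\tag{1}
$$

Let $\mathcal L=\Delta-\nabla V\cdot\nabla$ be the Langevin operator of $\nu$.

**Assumption 2.1 (Spectral features).** The features are smooth and linearly independent, and $\mathcal L\phi=-M\phi$ for a symmetric operator $M\succeq\lambda I$ with $\lambda>0$.

The Gaussian model always satisfies this assumption, with $My=Wy+yW$. In the particle model it is a real restriction. It holds when the features are independent nonconstant eigenfunctions of $\mathcal L$, with arbitrary nonzero weights. There are finitely many features unless we say otherwise.

**Notation.** We use $\|\cdot\|$ for the Euclidean or Frobenius norm. We set $r=\|y\|+\|u\|$, and define the symmetric operator $K=K(\mu)$ by $\langle y,Ky\rangle=\mathbb E_\mu\|\nabla D_y\|^2$.

Constants in $O(\cdot)$ are independent of $h$ and $n$. They may depend on $V$, $\phi$ and an energy level $\bar E$, and they depend polynomially on $1/(1-|\beta|)$. In the Gaussian model they are also polynomial in $\|\Sigma\|_{\rm op}$, $\|W\|_{\rm op}$ and $\bar E$, and independent of $d$ and $m$.

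## 3. Continuous-Time Models

Rescale time so that one step lasts $\eta$, and put $\mathcal G=\|\nabla_xf\|^2-\|\nabla_yf\|^2$. The models of Feng et al. (2025) become

$$
\dot x=-\nabla_x\Big(f+\frac{\theta\eta}4\mathcal G\Big),\qquad
\dot y=\nabla_y\Big(f+\frac{\theta\eta}4\mathcal G-\frac{a\eta}2\|\nabla_xf\|^2\Big).\tag{2}
$$

As $\beta\to-1$, the terms containing $\theta$ vanish, while the term due to alternation remains. To use this globally, we need a quantity that the leading-order flow does not change.

**Proposition 3.1 (Conservation law).** Under Assumption 2.1, the gradient flow $\dot X=-\nabla D_y(X)$, $\dot y=u$ conserves the energy

$$
E=\mathrm{KL}(\mu\|\nu)+\tfrac12\langle y,My\rangle .
$$

*Proof.* Let $J=\partial X/\partial X_0$. By a change of variables,

$$
\mathrm{KL}(\mu\|\nu)=\mathrm{KL}(\mu_0\|\nu)+\mathbb E\big[V(X)-V(X_0)-\log\det J\big].\tag{3}
$$

Since $\frac d{dt}\log\det J=-\Delta D_y(X)$, the derivative of (3) is $\mathbb E_\mu\mathcal LD_y=-\langle My,u\rangle$. The second term of $E$ has derivative $\langle My,u\rangle$. ∎

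The next result gives the change of energy in one step of the discrete algorithm. Define

$$
U=\langle u,Mu\rangle,\qquad
\Gamma=\mathbb E_\mu\big[\|\nabla^2D_y\|^2+\langle\nabla D_y,\nabla^2V\,\nabla D_y\rangle\big].
$$

The integrand of $\Gamma$ is the $\Gamma_2$ form of Bakry and Émery (1985). With $E_{-1}=E_0$, let

$$
\Psi_n=\frac{E_n-\beta E_{n-1}}{1-\beta}-a\eta\langle My_n,u_n\rangle,\qquad
\rho=\frac{1+|\beta|}2,\qquad \epsilon_n=\eta+\rho^n .
$$

**Proposition 3.2 (One-step energy law).** Consider either model under Assumption 2.1. Suppose that $E_0,\dots,E_n\le\bar E$ and that $\eta$ is below a threshold of the form $1/O(1)$. Then

$$
\Psi_{n+1}-\Psi_n=\eta^2\Big[\frac\theta2(\Gamma_n+U_n)-aU_n\Big]+O(\epsilon_n\eta^2r_n^2).\tag{4}
$$

Moreover, $\Psi_j-E_j=O(\eta)$ for $j\in\{n,n+1\}$. In the Gaussian model, these differences and $E_{n+1}-E_n$ are $O(\eta r_n^2)$.

Alternation removes energy at the rate $U$, and the competing term carries the factor $\theta$. The error in (4) is quadratic in $r_n$, which lets us use the formula over an infinite horizon. The proof is in Appendix A.

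**Remark 3.3.** Some structure beyond a linear discriminator is necessary. Appendix E gives a diffeomorphism $u$ of $\mathbb R^2$ for which the gradient flow of $\langle y,u(x)\rangle$ has an exponentially attracting periodic orbit. Such an orbit persists in (2) for every $\beta$ and all small $h$.

## 4. Analysis of Global Dynamics

### 4.1 Analysis of the Gaussian Model

Let $\kappa$ be the condition number of $\Sigma$, and define

$$
\gamma=1-\theta\,\frac{3\kappa+1}{2\kappa+2}.
$$

Then $\gamma>0$ exactly when

$$
\beta<-\frac{\kappa-1}{5\kappa+3}.\tag{5}
$$

Every $\beta\in(-1,-1/5]$ satisfies (5), with $\gamma\ge2/(3\kappa+3)$. For isotropic targets, (5) reduces to $\beta<0$.

**Theorem 4.1.** Consider the Gaussian model, with any $\Sigma\succ0$, any $G_0$ of rank $d$ and any $y_0$. Let $\beta>-1$ satisfy (5). There is a number $B$, bounded by a universal polynomial in $\|\Sigma\|_{\rm op}$, $\|W\|_{\rm op}$, $E_0$ and $1/(1+\beta)$, such that Alt-HB with $0<\eta\le\gamma/B$ satisfies

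$$
\mathrm{KL}\big(\mathcal N(0,G_nG_n^\top)\,\big\|\,\mathcal N(0,\Sigma)\big)+\operatorname{tr}(Wy_n^2)\le 2E_0\exp\Big(-\frac{\gamma\eta^2n}B\Big)
$$

for all $n\ge0$. In addition, $G_n$ converges to a matrix $G_\infty$ with $G_\infty G_\infty^\top=\Sigma$.

With $\eta=\gamma/B$, accuracy $\varepsilon$ takes $B^3\gamma^{-3}\log(2E_0/\varepsilon)$ steps. The dimension enters only through $E_0$. The payoff depends on the data only through $\Sigma$, so the theorem also applies to a nonsingular empirical second-moment matrix.

The bracket in (4) is not negative pointwise. The proof, in Appendix B, makes it negative by subtracting the time derivative of an explicit cubic polynomial. The same computation shows that both the update rule and the sign of the momentum matter.

**Theorem 4.2.** Consider the Gaussian model, and fix $\bar E>E_0>0$.

1. For Sim-HB with any $\beta\in(-1,1)$ and all sufficiently small $h$, the energy eventually exceeds $\bar E$. Until then it is at least $E_0/2$.
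2. For Alt-HB with any $\beta\in(0,1)$, there is $e_*>0$ such that, for all sufficiently small $h$, we have $E_n\ge e_*$ whenever $E_0,\dots,E_n\le\bar E$.

### 4.2 Analysis of the Particle Model

We now allow an arbitrary smooth positive target, which may have many modes.

**Theorem 4.3.** Consider the particle model with finitely many features satisfying Assumption 2.1, and any $y_0$. There is $\beta_0\in(-1,0)$, depending only on $V$, $\phi$ and $E_0$, with the following property. For each $\beta\in(-1,\beta_0]$ and all sufficiently small $h$, Alt-HB satisfies:

1. $\mathrm{KL}(\mu_n\|\nu)\le E_0+1$ for all $n$, and $\sum_nr_n^2=O(\eta^{-2})$.
2. The vectors $u_n$ and $y_n$ tend to zero geometrically, and the maps $X_0\mapsto X_n$ converge uniformly. The limiting law satisfies $\mathbb E_{\mu_\infty}\phi=\mathbb E_\nu\phi$.
3. For these fixed $\beta$ and $h$, part 2 remains true when $\mu_0$ and $\nu$ are replaced by sufficiently weakly close probability measures, and $\phi$ by sufficiently $C^2$-close features.

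Part 1 prevents the generator from collapsing onto a set of measure zero. Part 3 covers large finite sets of particles and data points, as well as approximate eigenfunctions. The constants and the eigenfunctions span a dense subspace of $C(\mathbb T^d)$. Hence, if $\phi$ lists the first $k$ nonconstant eigenfunctions, the limits $\mu_\infty$ converge weakly to $\nu$ as $k\to\infty$. The proof is in Appendix C.

We can also use infinitely many features at once. In that case $y\in\ell^2$, and $\|u\|$ is the maximum mean discrepancy (MMD) between $\mu$ and $\nu$ for the kernel $\sum_j\phi_j(\xi)\phi_j(\xi')$.

**Theorem 4.4.** In the particle model, let $\phi_1,\phi_2,\dots$ be nonconstant eigenfunctions of $\mathcal L$ with $\sum_j\|\phi_j\|_{C^3}^2<\infty$, and let $y_0=0$. For every $\varepsilon\in(0,1)$ there are $\beta\in(-1,0)$, $h>0$ and $T\ge1$ such that Alt-HB satisfies

$$
\frac1T\sum_{n<T}\mathrm{MMD}^2(\mu_n,\nu)\le\varepsilon^2,\qquad \max_{n\le T}\mathrm{KL}(\mu_n\|\nu)\le E_0+1 .
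$$

The numbers $T$, $1/h$ and $1/(1+\beta)$ are bounded by a polynomial in $1/\varepsilon$ whose coefficients depend on $V$, $\phi$ and $E_0$.

The heat kernel of $\mathcal L$ is an admissible choice, and its MMD metrizes weak convergence. The proof is in Appendix D.

The dependence of the kernel on the target disappears when both distributions are trained. This is a particle version of domain-adversarial alignment (Ganin et al., 2016). The minimizing player moves two populations $X\sim\mu$ and $X'\sim\mu'$, and the payoff is $\mathbb E_\mu D_y-\mathbb E_{\mu'}D_y$.

**Corollary 4.5.** Let $\mu_0$ and $\mu_0'$ be any two distributions on $\mathbb T^d$ with finite relative entropy to the uniform law. Let $\phi$ be the nonconstant Fourier features of a smooth, positive semidefinite, translation-invariant kernel, and let $y_0=0$. Then the MMD bound of Theorem 4.4 holds for $\mathrm{MMD}(\mu_n,\mu_n')$. If the kernel is a trigonometric polynomial, then $\mathrm{MMD}(\mu_n,\mu_n')\to0$ geometrically for every $\beta$ close enough to $-1$ and all sufficiently small $h$.

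*Proof.* This game is the particle model on $\mathbb T^{2d}$, with uniform $\nu$, initial law $\mu_0\otimes\mu_0'$, and features $\phi(\xi)-\phi(\xi')$. These features are eigenfunctions of the Laplacian. They are summable as required, because the Fourier coefficients of a smooth kernel decay rapidly. Apply Theorems 4.3 and 4.4. ∎

## 5. Implicit Gradient Regularization

Feng et al. (2025) call $\|\nabla_xf\|^2+\|\nabla_yf\|^2$ the slope. They propose that smaller momentum lowers it along training, and they test this on GANs through cumulative averages. In the Gaussian model we can compute the corresponding sum,

$$
\mathrm S=\sum_{n\ge0}\big(\|\nabla_Gf(G_n,y_n)\|^2+\|\nabla_yf(G_n,y_n)\|^2\big).
$$

**Theorem 5.1.** Under the hypotheses of Theorem 4.1,

$$
\limsup_{h\to0}\ \eta^2\,\mathrm S\le\frac{\|\Sigma\|_{\rm op}E_0}\gamma .
$$

If $\Sigma=sI$, then for every $\beta\in(-1,0)$,

$$
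\lim_{h\to0}\ \eta^2\,\mathrm S=\frac{sE_0(1-\beta)}{2|\beta|}.
$$

Consider an isotropic target and a fixed small effective step $\eta$, which is the normalization used in Adam. The leading term of $\mathrm S$ then decreases as $\beta$ decreases, as predicted. At a fixed $h$, the leading term is proportional to $(1-\beta)^3/|\beta|$ and is smallest at $\beta=-1/2$. The prediction therefore depends on which step size is held fixed.

## 6. Conclusions and Future Directions

We found an energy that the gradient flow conserves in two nonconvex GAN models, and showed that alternating negative momentum dissipates it. This gives global convergence without regularization or preconditioning.

Several questions remain open. For anisotropic Gaussians, we do not know whether the negative momenta excluded by (5) converge globally. For infinitely many features, we bound only a time average. Stochastic gradients, nonlinear discriminators, and one-sided training with a general kernel are outside our results.

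## Appendix A. Proof of Proposition 3.2

### A.1 Proof Overview

We track the Jacobian of the generator together with its samples. We first show that each increment is close to $\eta$ times the gradient field, with an error proportional to $r_n$. We then expand the energy forward and backward from step $n$. The HB recursion evaluates the linear terms exactly.

Let $J_n=\partial X_n/\partial X_0$, and define

$$
p_n=X_{n+1}-X_n,\qquad J_{n+1}=(I+R_n)J_n,\qquad q_n=y_{n+1}-y_n .
$$

All three increments vanish at $n=-1$. Put $\bar R=R(I+R)^{-1}$, so that $J_{n-1}=(I-\bar R_{n-1})J_n$. From (1) and its derivative,

$$
p_n=\beta p_{n-1}-h\nabla D_n(X_n),\qquad
R_n=\beta\bar R_{n-1}-h\nabla^2D_n(X_n),\qquad
q_n=\beta q_{n-1}+hu_{n+a}.\tag{6}
$$

By induction, $R_n$ is symmetric. Set

$$
v_n=(p_n,R_n,q_n),\qquad F_n=\big(-\nabla D_n(X_n),\,-\nabla^2D_n(X_n),\,u_n\big).
$$

In the particle model, the norms of these triples include a supremum over $X_0\in\mathbb T^d$.

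In the Gaussian model, $R_n$ is deterministic, $\nabla^2D_n=y_n$, and $G_{n+1}=(I+R_n)G_n$. There $p_n=R_nX_n$ and $p_{n-1}=\bar R_{n-1}X_n$, so we omit the first component of $v_n$ and $F_n$.

### A.2 Estimates on the Increments

**Lemma A.1.** In the Gaussian model, $E\le\bar E$ implies $\|P\|_{\rm op}=O(1)$, $E=O(r^2)$ and $r^2=O(E)$.

*Proof.* Let $t_i$ be the eigenvalues of $W^{1/2}PW^{1/2}$. Then $\mathrm{KL}=\frac12\sum_i(t_i-1-\log t_i)$, and $Z=\sum_i(t_i-1)^2$ is comparable to $\|u\|^2$.

Since $\log t\le t/2$, we have $t_i\le2+4\bar E$. The inequality $t-1-\log t\ge(t-1)^2/(2\max\{1,t\})$ now gives $Z=O(\mathrm{KL})$.

Conversely, if $Z\le1/4$, then every $t_i\ge1/2$ and $\mathrm{KL}\le Z$. Otherwise $\mathrm{KL}\le\bar E\le4\bar EZ$. Finally, $\frac12\langle y,My\rangle=\operatorname{tr}(Wy^2)$ is comparable to $\|y\|^2$. ∎

In both models, if $E_n\le\bar E$, then

$$
r_n=O(1),\qquad \|F_n\|=O(r_n).\tag{7}
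$$

If the increments at step $n$ also have norm at most $1/2$, then

$$
\|u_{n+1}-u_n\|=O(\|(p_n,R_n)\|),\qquad \|F_{n+1}-F_n\|+|r_{n+1}-r_n|=O(\|v_n\|).\tag{8}
$$

On the torus, these bounds follow from $\|D_y\|_{C^3}=O(\|y\|)$. In the Gaussian model, they follow from Lemma A.1 and $P_{n+1}=(I+R_n)P_n(I+R_n)$.

**Lemma A.2.** Under the hypotheses of Proposition 3.2,

$$
\|v_n\|+\|v_{n-1}\|=O(\eta r_n),\qquad
\|v_n-\eta F_n\|+\|v_{n-1}-\eta F_n\|=O(\epsilon_n\eta r_n).
$$

*Proof.* If $r_0=0$, nothing moves, so assume $r_0>0$. We prove $\|v_n\|\le A\eta r_n$ by induction, for a constant $A\ge1$ chosen below.

The induction hypothesis and (8) give $r_{n-1}\le(1+O(A\eta))r_n$. Since $\bar R=R+O(\|R\|^2)$, the first two recursions in (6) give $\|(p_n,R_n)\|=O(A\eta r_n)$. Using (8) in the third recursion, we obtain

$$
v_n=\beta v_{n-1}+(1-\beta)\eta F_n+O(A^2\eta^2r_n).\tag{9}
$$

Hence $\|v_n\|\le\big(|\beta|A+O(1)+O(A^2\eta)\big)\eta r_n$. The induction closes if we first take $A$ large, of order $1/(1-|\beta|)$, and then take $\eta$ small. Decreasing $\eta$ further ensures $\|v_n\|\le1/2$ and $|\beta|r_{n-1}\le\rho r_n$. In particular, $I+R_n$ is positive definite, so (6) is well defined at the next step.

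Let $\delta_n=\|v_n-\eta F_n\|$. For $n\ge1$, (8) and (9) give $\delta_n\le|\beta|\delta_{n-1}+O(\eta^2r_n)$. Therefore

$$
\frac{\delta_n}{r_n}\le\rho\,\frac{\delta_{n-1}}{r_{n-1}}+O(\eta^2).
$$

Since $\delta_0=O(\eta r_0)$, we get $\delta_n=O(\epsilon_n\eta r_n)$. For $n\ge1$, the bound on $v_{n-1}-\eta F_n$ follows from (8) and $\epsilon_{n-1}\le2\epsilon_n$. For $n=0$, it follows from (7). ∎

### A.3 Proof of the Proposition

The Jacobians $J_0,\dots,J_{n+1}$ have positive determinant. In the Gaussian model, the corresponding maps are linear and invertible. On the torus, they are covering maps homotopic to the identity, hence diffeomorphisms. Thus (3) applies. Define

$$
\mathcal I(p,R,q)=\mathbb E\big[V(X_n+p)-V(X_n)-\log\det(I+R)\big]+\langle My_n,q\rangle+\tfrac12\langle q,Mq\rangle .
$$

Then, exactly,

$$
E_{n+1}-E_n=\mathcal I(p_n,R_n,q_n),\qquad
E_{n-1}-E_n=\mathcal I(-p_{n-1},-\bar R_{n-1},-q_{n-1}).
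$$

The linear part of $\mathcal I$ is

$$
\mathbb E\big[\nabla V(X_n)\cdot p-\operatorname{tr}R\big]+\langle My_n,q\rangle.\tag{10}
$$

For small symmetric $R$, we have $\operatorname{tr}R-\log\det(I+R)=\frac12\|R\|^2+O(\|R\|^3)$. By Taylor's formula and Lemma A.2, the nonlinear part of each of the two differences equals

$$
\tfrac12\eta^2(\Gamma_n+U_n)+O(\epsilon_n\eta^2r_n^2).
$$

Add the forward difference to $\beta$ times the backward difference. By (6) and Assumption 2.1, the linear parts sum to

$$
h\,\mathbb E\,\mathcal LD_n(X_n)+h\langle My_n,u_{n+a}\rangle=h\langle My_n,u_{n+a}-u_n\rangle .
$$

Dividing by $1-\beta$ proves (4) for $a=0$. For $a=1$, we also use

$$
\langle My_n,u_{n+1}-u_n\rangle=\langle My_{n+1},u_{n+1}\rangle-\langle My_n,u_n\rangle-\langle Mq_n,u_{n+1}\rangle,
$$

where $\langle Mq_n,u_{n+1}\rangle=\eta U_n+O(\epsilon_n\eta r_n^2)$.

Finally, $E_{n\pm1}-E_n=O(\eta)$, which gives $\Psi_j-E_j=O(\eta)$. In the Gaussian model, (10) equals $2\operatorname{tr}(Ru_nW)+\langle My_n,q\rangle$. This is $O(\eta r_n^2)$ for both increments, which gives the sharper bounds. ∎

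### A.4 Correctors

Taylor's formula and Lemma A.2 give

$$
y_{n+1}-y_n=\eta u_n+O(\epsilon_n\eta r_n),\qquad
u_{n+1}-u_n=-\eta K_ny_n+O(\epsilon_n\eta r_n).
$$

Let $C(y,u)$ be a sum of quadratic and cubic forms whose norms are $O(1)$. Write $\dot C$ for its derivative along $\dot y=u$, $\dot u=-Ky$. Since $\nabla C=O(r)$, we have

$$
C_n=O(r_n^2),\qquad C_{n+1}-C_n=\eta\dot C_n+O(\epsilon_n\eta r_n^2).\tag{11}
$$

Thus subtracting $\eta C_n$ from $\Psi_n$ subtracts $\dot C_n$ from the bracket in (4), and leaves the form of the error unchanged. One corrector that we use in both models is

$$
C^{(0)}=\langle y,u\rangle,\qquad \dot C^{(0)}=\|u\|^2-\langle y,Ky\rangle.\tag{12}
$$

## Appendix B. Proofs of Theorems 4.1, 4.2 and 5.1

### B.1 Two Cubic Identities

In the Gaussian model, $Ky=\frac12(yP+Py)$ and $U=2\operatorname{tr}(Wu^2)$. Define the nonnegative quantities

$$
b=\operatorname{tr}(WyPy),\qquad e=\operatorname{tr}(Wy\Sigma y),\qquad N=\|y\|^2+\frac{b+e}2 .
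$$

Then $\Gamma=\|y\|^2+b$.

**Lemma B.1.** Let $C^{(1)}=2\operatorname{tr}(Wyu)+\operatorname{tr}(Wy^3)$ and $C^{(2)}=\frac23\|W\|_{\rm op}\operatorname{tr}(y^3)$. Then

$$
\dot C^{(1)}=U-N,\qquad \Gamma\le\frac{2\kappa}{\kappa+1}N+\frac{\dot C^{(2)}}{\kappa+1}.
$$

The inequality is an equality when $\kappa=1$.

*Proof.* Using $2u=P-\Sigma$, symmetry of the matrices, and $\operatorname{tr}(Wy^2\Sigma)=\|y\|^2$, we get

$$
\begin{aligned}
\tfrac d{dt}\,2\operatorname{tr}(Wyu)&=U-\operatorname{tr}(Wy^2P)-b,\\
\tfrac d{dt}\operatorname{tr}(Wy^3)&=2\operatorname{tr}(Wy^2u)+\operatorname{tr}(Wyuy)
=\operatorname{tr}(Wy^2P)-\|y\|^2+\tfrac12(b-e).
\end{aligned}
$$

Their sum is $U-N$. Next, $yPy$ and $y\Sigma y$ are positive semidefinite, so

$$
\dot C^{(2)}=\|W\|_{\rm op}\big(\operatorname{tr}(yPy)-\operatorname{tr}(y\Sigma y)\big)\ge b-\kappa e .
$$

Finally,

$$
\frac{2\kappa}{\kappa+1}N+\frac{b-\kappa e}{\kappa+1}=\frac{2\kappa}{\kappa+1}\|y\|^2+b\ge\Gamma .
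$$

Both inequalities are equalities when $\kappa=1$. ∎

### B.2 Proof of Theorem 4.1

Take $\bar E=E_0+1$, and define

$$
C=\frac\theta{2(\kappa+1)}C^{(2)}-\Big(1-\frac\theta2-\frac\gamma2\Big)C^{(1)},\qquad \Phi_n=\Psi_n-\eta C_n .
$$

Since $\theta\kappa/(\kappa+1)=1-\theta/2-\gamma$, Lemma B.1 gives

$$
\frac\theta2\Gamma-\Big(1-\frac\theta2\Big)U-\dot C\le-\frac\gamma2(U+N).
$$

Suppose that $E_0,\dots,E_n\le\bar E$. By (4) and (11),

$$
\Phi_{n+1}-\Phi_n\le-\frac{\gamma\eta^2}2(U_n+N_n)+O(\epsilon_n\eta^2r_n^2),\tag{13}
$$

with equality up to the error term when $\kappa=1$.

By Lemma A.1 and Proposition 3.2, $\Phi_n=(1+O(\eta))E_n$, and both are comparable to $r_n^2$. Also $U+N\ge\lambda\|u\|^2+\|y\|^2$, where $\lambda=2/\|\Sigma\|_{\rm op}$. For $\eta\le\gamma/B$, with $B=O(1)$ large enough, the negative term in (13) absorbs the error of order $\eta^3r_n^2$. Therefore

$$
\Phi_{n+1}\le\Big(1-\frac{\gamma\eta^2}B+O(\eta^2\rho^n)\Big)\Phi_n .
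$$

Multiplying these inequalities gives

$$
\Phi_{n+1}\le(1+O(\eta))\,E_0\,e^{-\gamma\eta^2(n+1)/B}.
$$

Since $E_{n+1}=\Phi_{n+1}+O(\eta)$, we obtain $E_{n+1}\le\bar E$ after enlarging $B$. This closes the induction. The stated rate follows from $E_n=(1+O(\eta))\Phi_n$.

Finally, $\|G_{n+1}-G_n\|=\|R_nG_n\|=O(\eta r_n)$ is summable, so $G_n$ converges. ∎

### B.3 Proof of Theorem 4.2

For $a=0$, we have $\Gamma+U\ge\|y\|^2+\lambda\|u\|^2$. While the energy is at most $\bar E$, (4) and Lemma A.1 give

$$
\Psi_{n+1}\ge\big(1+c\eta^2-O(\eta^2\rho^n)\big)\Psi_n
$$

for some $c>0$ and all small $\eta$. Since $\Psi_n=(1+O(\eta))E_n$, part 1 follows.

For $a=1$ and $\beta>0$, we have $\theta>1$. Also $\Gamma-N=\operatorname{tr}(Wyuy)=O(r^3)$. The bracket in (4) therefore equals

$$
\frac{\theta-1}2(U+N)-\frac12\dot C^{(1)}+O(r^3).
$$

Let $\Phi_n=\Psi_n+\frac\eta2C^{(1)}_n=(1+O(\eta))E_n$. There is $e_1>0$, independent of $\eta$, such that for small $\eta$ the condition $E_n<e_1$ implies $\Phi_{n+1}\ge(1-O(\eta^2\rho^n))\Phi_n$.

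One step changes $E_n$ by a factor $1+O(\eta)$. Hence every run of iterates below $e_1$ starts at energy at least $(1-O(\eta))\min\{E_0,e_1\}$. During the run, the energy falls by at most a further factor $1-O(\eta)$. Part 2 follows with $e_*=\frac12\min\{E_0,e_1\}$. ∎

### B.4 Proof of Theorem 5.1

By Theorem 4.1, $\eta^2\sum_nr_n^2$ stays bounded as $h\to0$, so $\sum_n\epsilon_n\eta^2r_n^2\to0$. Summing (11) then gives $\eta^2\sum_n\dot C_n\to0$ for each corrector.

Apply this to $C^{(0)}$, noting that $\|\nabla_yf\|^2=\|u\|^2$ and $\|\nabla_Gf\|^2=\langle y,Ky\rangle$. We get

$$
\eta^2\mathrm S=2\eta^2\sum_n\|u_n\|^2+o(1).
$$

Applying it to $C^{(1)}$ and summing (13) gives

$$
\gamma\eta^2\sum_nU_n\le E_0+o(1).
$$

Since $U\ge2\|u\|^2/\|\Sigma\|_{\rm op}$, the upper bound follows. If $\Sigma=sI$, both inequalities are equalities, and $\gamma=1-\theta=2|\beta|/(1-\beta)$. ∎

## Appendix C. Proof of Theorem 4.3

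### C.1 Bounded Entropy Keeps the Interaction Nondegenerate

We use Aronszajn's theorem (1957) in the following form. Consider a smooth solution of a homogeneous second-order linear elliptic equation with smooth real coefficients on a connected manifold. If it vanishes to infinite order at one point, then it vanishes identically.

**Lemma C.1.** For every $\bar E$, there is $\sigma>0$ such that $\mathrm{KL}(\mu\|\nu)\le\bar E$ implies $K(\mu)\succeq\sigma I$.

*Proof.* Fix $y\ne0$, and suppose that $Z=\{\nabla D_y=0\}$ has positive Lebesgue measure. The gradient of a smooth function vanishes almost everywhere on its zero set. Hence all derivatives of $D_y$ of positive order vanish almost everywhere on $Z$, and so does $\mathcal L^jD_y$ for every $j\ge1$.

Decompose $D_y$ into eigenfunctions with distinct nonzero eigenvalues. By invertibility of a Vandermonde matrix, each component vanishes almost everywhere on $Z$. It therefore vanishes to infinite order at some point, and so vanishes identically. This contradicts the independence of the features.

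Thus $\langle y,K(\mu)y\rangle>0$ for every absolutely continuous $\mu$. The set $\{\mu:\mathrm{KL}(\mu\|\nu)\le\bar E\}$ consists of such measures and is weakly compact. Minimizing the continuous function $\langle y,K(\mu)y\rangle$ over this set and over $\|y\|=1$ proves the claim. ∎

### C.2 The Global Phase

Take $\bar E=E_0+1$ and the corresponding $\sigma$. There is $A>0$, depending only on $V$ and $\phi$, with $\Gamma\le A\|y\|^2$. Choose $\beta_0$ so that $\beta\le\beta_0$ implies

$$
\theta\le\min\Big\{\frac12,\frac{\lambda\sigma}{4A}\Big\}.
$$

Whenever $E\le\bar E$, (12) gives

$$
\frac\theta2\Gamma-\Big(1-\frac\theta2\Big)U+\frac\lambda4\dot C^{(0)}\le-\frac\lambda4\|u\|^2-\frac{\lambda\sigma}8\|y\|^2 .
$$

Set $\Phi_n=\Psi_n+\frac{\lambda\eta}4C_n^{(0)}$. For small $\eta$, (4) and (11) yield

$$
\Phi_{n+1}-\Phi_n\le-c\eta^2r_n^2+O(\eta^2\rho^n)
$$

with $c>0$, as long as $E_0,\dots,E_n\le\bar E$. Summing,

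$$
E_{n+1}+c\eta^2\sum_{j\le n}r_j^2\le E_0+O(\eta)\le\bar E .
$$

By induction, this holds for all $n$, which proves part 1. In particular $r_n\to0$, and Lemma A.2 gives $\|p_n\|_\infty\to0$.

### C.3 The Local Phase

The next lemma does not use Assumption 2.1. In it, $u=\mathbb E_\mu\phi-\mathbb E_\nu\phi$, and

$$
s_n=\|(u_n,u_{n-1},y_n,y_{n-1})\|+\|p_{n-1}\|_\infty .
$$

**Lemma C.2.** Fix $\beta\in(-1,0)$, $\sigma>0$, the number of features, and a bound on $\|\phi\|_{C^2}$. For every sufficiently small $h$, there is $\delta>0$ with the following property, for arbitrary probability measures $\mu_0$ and $\nu$. If $s_n\le\delta$ and $K_n\succeq\frac\sigma2I$ at some step of Alt-HB, then $s_j\to0$ geometrically.

*Proof.* Taylor's formula and (1) give

$$
\begin{aligned}
u_{n+1}&=u_n-hK_ny_n+\beta(u_n-u_{n-1})+O(\|p_n\|_\infty^2+\|p_{n-1}\|_\infty^2),\\
y_{n+1}&=y_n+hu_{n+1}+\beta(y_n-y_{n-1}).
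\end{aligned}
$$

We also have

$$
\|p_n\|_\infty\le|\beta|\,\|p_{n-1}\|_\infty+O(h\|y_n\|),\qquad \|K_{n+1}-K_n\|=O(\|p_n\|_\infty).
$$

The bound on $\phi$ gives $K\preceq\bar\sigma I$ for some $\bar\sigma$.

First freeze $K$ and drop the quadratic remainder. An eigenvalue $k\in[\sigma/4,\bar\sigma]$ of $K$ gives the characteristic equation

$$
(z-1)^2(z-\beta)^2+h^2kz^3=0 .
$$

As $h\to0$, two roots tend to $\beta$. For the other two, substituting $z=e^w$ gives $w^2e^{2\beta w/(1-\beta)}(1+O(w^2))=-\eta^2k$. Hence

$$
w=\pm i\eta\sqrt k+\frac{\beta}{1-\beta}\eta^2k+O(\eta^3).
$$

For small $h$, all roots lie inside the unit circle. By compactness, the frozen systems decay geometrically, uniformly in $K$, and so does the resulting bound on $\|p\|_\infty$.

Now fix such an $h$. Choose $j$ so that $j$ steps of any frozen system reduce the bound on $s$ by a factor of four. For small $s_n$, the true iterates over these $j$ steps remain within a constant multiple of $s_n$. Consequently, for a constant $c_j$,

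$$
s_{n+j}\le\tfrac14s_n+c_js_n^2,\qquad \|K_{n+j}-K_n\|\le c_js_n .
$$

Choose $\delta$ small, with $c_j\delta\le\min\{1/4,\sigma/8\}$. Then $s$ halves in each successive block of $j$ steps, and $K$ moves by at most $\sigma/4$ in total. The argument therefore applies to every block. ∎

By Section C.2, $s_n\to0$ and $K_n\succeq\sigma I$. Lemma C.2 gives geometric decay. In particular, $\sum_n\|p_n\|_\infty<\infty$, which proves part 2.

For part 3, apply the lemma with the bound $\|\phi\|_{C^2}+1$, and choose $n$ with $s_n<\delta/2$. By induction on the steps, the first $n$ maps $X_j$, in the uniform norm, depend continuously on $(\mu_0,\nu,\phi)$ in the stated topologies. So do $y_j$, $u_j$ and $K_j$. Every sufficiently close problem therefore satisfies the hypotheses of Lemma C.2 at step $n$. ∎

## Appendix D. Proof of Theorem 4.4

We first check that Proposition 3.2 holds with $r_n$ replaced by $1$. The operator $M$ is diagonal and bounded below by the spectral gap $\lambda>0$ of $-\mathcal L$. The summability assumption gives

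$$
\|D_y\|_{C^3}=O(\|y\|),\qquad \|u\|+\|Mu\|=O(1),
$$

where we used $Mu=-\mathbb E_\mu\mathcal L\phi$. The proof of Lemma A.2 is unchanged with $r_n\equiv1$.

Since $y_0=0$, (6) shows that $y_n$ lies in the domain of $M$ and that $\|Mq_n\|=O(\eta)$. In Section A.3, $M$ can always be moved onto $u$ or $q$. Indeed, for $q\in\{q_{n-1},q_n\}$,

$$
\langle q,Mq\rangle-\eta^2U_n=\langle q-\eta u_n,\,M(q+\eta u_n)\rangle=O(\epsilon_n\eta^2),
$$

and

$$
\langle Mq_n,u_{n+1}\rangle=\langle q_n,Mu_n\rangle+\langle Mq_n,u_{n+1}-u_n\rangle=\eta U_n+O(\epsilon_n\eta).
$$

Also $\langle y_n,Mq\rangle=O(\eta)$ and $\langle y_n,Mu_n\rangle=O(1)$. This proves the claim.

Now take $\bar E=E_0+1$ and $\theta\le1/2$. While the energy is at most $\bar E$, we have $\|y_n\|^2\le2\bar E/\lambda$. Hence $\Gamma_n\le A_1$, for a constant $A_1\ge0$ independent of $\beta$. By (4),

$$
\Psi_{n+1}-\Psi_n\le\eta^2\Big(\frac{\theta A_1}2-\frac\lambda2\|u_n\|^2+O(\eta+\rho^n)\Big).
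$$

The implied constants are polynomial in $1/\theta$. We can therefore take $\eta$ inverse-polynomial in $1/\theta$ so that three conditions hold:

- The $O(\eta)$ term in the parentheses is at most $\theta/2$.
- The summed transient errors and the two endpoint differences $|\Psi-E|$ total at most $1/2$.
- The horizon $T=\lfloor1/((A_1+1)\theta\eta^2)\rfloor$ is at least $1$.

For $n\le T$, induction gives

$$
E_n+\frac{\lambda\eta^2}2\sum_{j<n}\|u_j\|^2\le E_0+\frac12+\frac{n(A_1+1)\theta\eta^2}2\le\bar E .
$$

It follows that

$$
\frac1T\sum_{n<T}\|u_n\|^2\le\frac{4\bar E(A_1+1)}\lambda\,\theta .
$$

Choosing $\theta$ to be a sufficiently small constant multiple of $\varepsilon^2$ completes the proof. ∎

## Appendix E. Example in Remark 3.3

In polar coordinates, let $u(\varrho,\varphi)=(\varrho,\varphi+\tau(\varrho))$, where $\tau$ is smooth and compactly supported in $(0,\infty)$. This is a diffeomorphism of $\mathbb R^2$. Put $g(\varrho)=\varrho\,\tau'(\varrho)$, and choose $\tau$ so that $g(1)=0$ and $g'(1)=1$.

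Let $(y_1,y_2)$ be the radial and tangential components of $y$ in the polar frame at $u$. The gradient flow $\dot u=-Du\,Du^\top y$, $\dot y=u$ reduces to

$$
\dot\varrho=-y_1-gy_2,\qquad \dot y_1=\varrho+\omega y_2,\qquad \dot y_2=-\omega y_1,
$$

where $\omega=-\big(gy_1+(1+g^2)y_2\big)/\varrho$ is the angular velocity of $u$.

The point $(1,0,1)$ is an equilibrium of this system with $\omega=-1$, so it represents a periodic orbit of the game. Its linearization is

$$
\begin{pmatrix}-1&-1&0\\2&0&-2\\0&1&0\end{pmatrix},
$$

with characteristic polynomial $z^3+z^2+4z+2$. All coefficients are positive and $1\cdot4>2$, so every root has negative real part by the Routh–Hurwitz criterion. The periodic orbit is therefore exponentially attracting. ∎
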